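# A short proof of the joint convergence rate in doubly penalized linear mixed-effects models under explicit regularity conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Yang and Wu (2023) for a Gaussian linear mixed-effects model (LMM) with $p_n$ candidate fixed effects and $q_n$ candidate random effects. The doubly penalized likelihood is shown to have a local minimizer with squared error $O_p(\log p_n/n+\log q_n/n)$. The proof works with the covariance matrix in place of its Cholesky factor, and it needs one concentration lemma and one first-order inequality. We assume bounded numbers of visits and of true effects, size and compatibility conditions on the design, and tuning parameters above a sufficiently large multiple of the noise level. Both dimensions may grow exponentially. SCAD and MCP are covered under a signal-strength condition, and LASSO under a balance condition on its two tuning parameters. Sparsistency is proved under further conditions that exclude LASSO. The original regularity conditions were not available to us, so we state our own in full.

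**KEYWORDS**
compatibility condition, linear mixed-effects models, nonconcave penalties, random effects selection, rate of convergence

## 1 | INTRODUCTION

Studies with repeated measurements often record many more covariates than can be kept in a model. In an LMM, one has to decide both which covariates affect the mean and which have effects that vary between subjects. Yang and Wu (2023) made the two decisions together by penalizing the fixed effects and the rows of the Cholesky factor of the random effects covariance. This estimator is the building block of their clustering method. Their main theorem gives its joint rate of convergence, and a companion theorem gives sparsistency.

Several earlier results are close. Bondell *et al.* (2010) treated joint selection in fixed dimensions. Schelldorfer *et al.* (2011) and Ghosh and Thoresen (2016) allowed many fixed effects with a small, prespecified random part. Li *et al.* (2018) let both dimensions diverge, but analyzed each part with the other held fixed. More recently, Chen *et al.* (2026) studied a moment criterion that penalizes the diagonal of a positive semidefinite covariance matrix. The only proof of the joint rate that we know of is that of Yang and Wu. As outlined in their article, it expands the objective function near the truth and shows that the quadratic term dominates, in the tradition of Fan and Li (2001) and Lam and Fan (2009). This route meets three difficulties: (1) the covariance is quadratic in the Cholesky factor, whose information matrix is singular at a sparse truth; (2) the penalized groups have up to $q_n$ entries; and (3) the objective function can be unbounded below in a Euclidean ball of the relevant radius.

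Our proof avoids all three. The group penalty depends only on the standard deviations of the random effects, a fact that underlies the order invariance noted by Li *et al.* (2018). Standard deviations bound covariances, so the penalty controls the entrywise $\ell_1$ norm of the spurious part of the covariance matrix. The problem then yields to the usual LASSO cone argument (Bickel *et al.*, 2009; van de Geer and Bühlmann, 2009). Like Loh and Wainwright (2015), we apply that argument to a first-order condition at a constrained minimizer. The rate follows without differentiating the penalty, the profile likelihood, or the map from the Cholesky factor to the covariance.

The scope of the result needs one qualification. Yang and Wu's regularity conditions and detailed proofs are in their Supporting Information, which we could not consult. We prove the full conclusion of their rate theorem under the conditions of Section 2.2, but we have not verified that their conditions imply ours. Our sparsistency theorem also carries restrictions that do not appear in their statement.

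Section 2 gives the model, the conditions, and the theorems. Section 3 examines the conditions through examples, and Section 4 concludes. Complete proofs are in the Supporting Information at the end of this paper.

## 2 | PENALIZED LMM IN GROWING DIMENSIONS

Consider $n$ independent subjects. Subject $i$ has $m_i$ responses, with
$$y_i\sim N(X_i\beta,\ \sigma^2V_i),\qquad V_i=I_{m_i}+Z_iDZ_i^T. \tag{1}$$
The designs are fixed or conditioned upon. Their columns are $x_{ij}$, $j\le p$, and $z_{ik}$, $k\le q$, where $p=p_n\to\infty$ and $q=q_n\to\infty$. True values carry the subscript $0$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and put
$$N=\sum_i m_i,\qquad r_1=\sqrt{\log p/n},\qquad r_2=\sqrt{\log q/n},\qquad r=r_1+r_2.$$

### 2.1 | Penalized likelihood in terms of the covariance matrix

Write $D=LL^T$, where $L$ is lower triangular with nonnegative diagonal and rows $L_{(k)}$. Let $R=\sum_i(y_i-X_i\beta)^TV_i^{-1}(y_i-X_i\beta)$. For $\Theta=(\beta,L)$ with $R>0$, the objective function is
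$$Q_n(\Theta)=\frac1{2n}\sum_i\log|V_i|+\frac N{2n}\log R+\sum_{j=1}^pP_1(|\beta_j|)+\sum_{k=2}^qP_2(\|L_{(k)}\|). \tag{2}$$
The penalties $P_1,P_2$ are continuous and have tuning parameters $\lambda_1,\lambda_2$ depending on $n$. We have divided Yang and Wu's profile likelihood by $n$, which is the scale on which $\lambda_b$ is comparable with $r_b$.

The true effects are $\mathcal J=\{j:\beta_{0j}\ne0\}$ and $\mathcal K=\{k:D_{0,kk}>0\}$, of sizes $s_n$ and $d_n$. If the true random effects are listed first, the triangular factor $L_0$ of $D_0$ is unique under (A2) below. For other orderings it need not be, and $L_0$ then denotes a factor nearest to the estimate.

Now restore $v=\sigma^2$, and let $\theta=(\beta,v,D)$ range over the convex set $\Omega=\mathbb R^p\times(0,\infty)\times\{D\succeq0\}$. Define $f=n^{-1}\sum_i\ell_i$, where
$$\ell_i(\theta)=\tfrac12\left\{m_i\log v+\log|V_i|+v^{-1}(y_i-X_i\beta)^TV_i^{-1}(y_i-X_i\beta)\right\},$$
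and
$$\Phi(\theta)=f(\theta)+\sum_{j=1}^pP_1(|\beta_j|)+\sum_{k=2}^qP_2\big(\sqrt{D_{kk}}\big). \tag{3}$$
Since $\|L_{(k)}\|^2=D_{kk}$, we have $Q_n(\beta,L)=\min_v\Phi(\beta,v,LL^T)$ up to an additive constant. The minimum is attained at $v=R/N$.

The coordinates of $\theta$ form two blocks. Block 1 consists of the $\beta_j$, and block 2 consists of $v$ and the $D_{kl}$ with $k\le l$. Let $S$ comprise $v$, the $\beta_j$ with $j\in\mathcal J$, and the $D_{kl}$ with $k,l\in\mathcal K$. The information matrix $\mathcal I=E\nabla^2f(\theta_0)$ is block diagonal, by the usual Gaussian formula
$$\delta^T\mathcal I\delta=\frac1n\sum_i\left\{\frac{\|V_{0i}^{-1/2}X_i\delta_\beta\|^2}{v_0}+\frac12\Big\|\frac{\delta_v}{v_0}I+V_{0i}^{-1/2}Z_i\delta_DZ_i^TV_{0i}^{-1/2}\Big\|^2\right\}. \tag{4}$$

### 2.2 | Regularity conditions

The labels below refer to our own conditions. Those on the penalties involve two sequences $\rho_1,\rho_2$, which bound the slopes at the true effects. For $b=1,2$, we require (B1) and (B2) for every fixed $M$ and all large $n$, together with (B3) and (B4).

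- **(B1)** $P_b(t)-P_b(t')\ge\lambda_b(t-t')$ for $0\le t'\le t\le M\rho_b$.
- **(B2)** $P_b$ is $\rho_b$-Lipschitz on $\{t\ge0:|t-t_0|\le M\rho_b\}$ for each true magnitude $t_0$. These are the $|\beta_{0j}|$, $j\in\mathcal J$, for $b=1$, and the $\sqrt{D_{0,kk}}$, $k\in\mathcal K\setminus\{1\}$, for $b=2$.
- **(B3)** $\sqrt n\rho_b\to\infty$, $\rho_b=O(\lambda_b)$, and $\rho_b=O(r)$.
- **(B4)** $B_n^6\,r\max(\rho_1,\rho_2)=o\{\min(\rho_1,\rho_2)\}$, with $B_n$ as in (A1).

The conditions on the model are as follows.

- **(A1)** The $m_i$ are bounded. Every $x_{ij}$ and $z_{ik}$ has norm at most $B_n$, where $B_n\ge1$. The quantities $\max_jn^{-1}\sum_i\|x_{ij}\|^2$ and $\max_kn^{-1}\sum_i\|z_{ik}\|^4$ are bounded.
- **(A2)** $s_n=O(1)$, $d_n=O(1)$, and $1\in\mathcal K$. The variance $v_0$ and the eigenvalues of $D_{0,\mathcal K\mathcal K}$ are bounded away from zero and infinity.

By (A2), we can fix a constant $\Lambda$ with $\sum_{k\in\mathcal K}\sqrt{D_{0,kk}}\le\Lambda-1$ and $\min_{k\in\mathcal K}\sqrt{D_{0,kk}}\ge1/\Lambda$.

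- **(A3)** There is a constant $\kappa>0$ such that $\delta^T\mathcal I\delta\ge\kappa\|\delta_S\|_1^2$ whenever $\delta$ is supported on one block $b$ and $\|\delta_{S^c}\|_1\le8\Lambda^2(\rho_b/\lambda_b)\|\delta_S\|_1$.

Condition (A3) is the compatibility condition of van de Geer and Bühlmann (2009). It does not involve the responses, and it holds for large $n$ in either of two familiar situations.

First, suppose that $\rho_b=o(\lambda_b)$ and the smallest eigenvalue of $\mathcal I_{SS}$ is bounded away from zero. The entries of $\mathcal I$ are bounded, by (4), (A1), and (A2). Hence $\delta^T\mathcal I\delta=\delta_S^T\mathcal I_{SS}\delta_S+o(\|\delta_S\|_1^2)$ for the vectors in (A3).

Second, suppose that the entries of $\mathcal I$ are uniformly within $o(1)$ of those of a matrix with smallest eigenvalue bounded away from zero, such as a nondegenerate population information matrix. Replacing $\mathcal I$ by that matrix again changes the quadratic form by $o(\|\delta_S\|_1^2)$.

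### 2.3 | Asymptotic properties

**Theorem 1 (Rate of convergence).** *Assume (A1)–(A3) and (B1)–(B4). There is a constant $C_0$ such that, if $\lambda_1\ge C_0r_1$ and $\lambda_2\ge C_0r_2$, then with probability tending to one $Q_n$ has a local minimizer $\hat\Theta=(\hat\beta,\hat L)$ satisfying*
$$\|\hat\beta-\beta_0\|\le C\rho_1,\qquad\|\hat L-L_0\|\le C\rho_2$$
*for a constant $C$. In particular,*
$$\|\hat\Theta-\Theta_0\|^2=O_p(\log p_n/n+\log q_n/n).$$

The minimizer is local in the whole parameter space, including the directions of all spurious effects. The tuning requirements are Yang and Wu's $\log p_n/n=O(\lambda_1^2)$ and $\log q_n/n=O(\lambda_2^2)$, with the implied constants taken small enough. To prove the theorem, we minimize $\Phi$ over a compact neighborhood of $\theta_0$. Moving either block toward the truth cannot lower $\Phi$, and this forces the minimizer into the interior. The details are in Sections S1 and S2.

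Call an estimate *sparse* if $\hat\beta_j=0$ for all $j\notin\mathcal J$ and $\hat L_{(k)}=0$ for all $k\notin\mathcal K$. To treat arbitrary local minimizers, we use an upper restricted eigenvalue condition of the kind that Loh and Wainwright (2012) used for sub-Gaussian designs with $p\gg n$.

- **(A4)** For a constant $C$ and all $\gamma$, $(n^{-1}\sum_i\|X_i\gamma\|^2)^{1/2}\le C(\|\gamma\|+r\|\gamma\|_1)$, and likewise for the $Z_i$.

**Theorem 2 (Sparsistency).** *Assume the conditions of Theorem 1.*

*(a) If $\rho_b=o(\lambda_b)$ for $b=1,2$, the minimizer constructed in Theorem 1 is sparse with probability tending to one.*

*(b) Suppose that (A4) holds, $B_n=O(1)$, $r=o\{\min(\lambda_1,\lambda_2)\}$, and (B1) holds with $r$ in place of $\rho_b$. Then any local minimizer with $\|\hat\Theta-\Theta_0\|=O_p(r)$ whose residual variance $\hat v=R/N$ satisfies $1/\hat v=O_p(1)$ is sparse with probability tending to one.*

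Both parts follow by shrinking a spurious effect and comparing the slopes of the likelihood and the penalty, as in Fan and Li (2001); see Section S3. Neither part applies to LASSO, whose selection consistency requires an irrepresentable condition even in linear regression (Zhao and Yu, 2006).

## 3 | EXAMPLES

### 3.1 | Standard penalties

For SCAD (Fan and Li, 2001) or MCP (Zhang, 2010), suppose that the true magnitudes exceed a sufficiently large fixed multiple of $\lambda_b$, so that the penalty is flat near them. For MCP, let $\lambda_b$ denote half the nominal tuning parameter. Choose $\rho_1=\rho_2$ with $n^{-1/2}\ll\rho_1\ll\min(r_1,r_2)$. Then (B1)–(B3) hold, and (B4) becomes $B_n^6r\to0$. For bounded covariates, this is just $\log(pq)=o(n)$. If $B_n^2=O\{\log(npq)\}$, as holds with high probability for standardized Gaussian covariates, then $\log(pq)=o(n^{1/7})$ suffices.

For LASSO with $C_0r_b\le\lambda_b=O(r)$, take $\rho_b=\lambda_b$. Conditions (B1)–(B3) hold without any requirement on the size of the fixed effects. If $\lambda_1\asymp\lambda_2$, then (B4) is again $B_n^6r\to0$. For bounded covariates with $\log(pq)=o(\sqrt n)$, it holds whatever the ratio $\lambda_1/\lambda_2$.

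### 3.2 | The role of the restrictions

The first two examples show that neither the constant $C_0$ nor condition (B4) can simply be deleted from Theorem 1. Both use LASSO and $v_0=1$, and all unspecified columns and parameters are zero.

- **Example 1: A small tuning constant**

Let $m_i=2$, $p=q=n$, $\beta_0=0$, $z_{i1}=(1,1)^T$, and $D_{0,11}=1/2$. Let $x_{ij}=h_{ij}(1,-1)^T/\sqrt2$ for a Hadamard matrix $(h_{ij})$, and take $\lambda_1=\lambda_2=r_1/2$. Since $V_i^{-1}x_{ij}=x_{ij}$, a local minimizer satisfies $|U_j-\hat\beta_j|\le\hat v\lambda_1$, where the $U_j=n^{-1}\sum_ix_{ij}^Ty_i$ are independent $N(0,1/n)$.

If $\|\hat\beta\|=O_p(r)$, then $\hat v\le N^{-1}\sum_i\|y_i-X_i\hat\beta\|^2=3/2+o_p(1)$. With probability tending to one, each of the $n^{1/2-o(1)}$ indices with $|U_j|>r_1$ then has $|\hat\beta_j|\ge r_1/5$. This contradicts $\|\hat\beta\|=O_p(r)$.

- **Example 2: Very unequal tuning parameters**

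Let $m_i=2$, $r_1\sim n^{-1/10}$, $q=n$, and $\lambda_b=C_0r_b$. Take $x_{i1}=(1,1)^T$, $z_{i1}=(1,0)^T$, $z_{i2}=(0,r^2)^T$, and $\beta_{01}=D_{0,11}=1$. All conditions of Theorem 1 except (B4) hold.

At a local minimizer with error $O_p(r)$, the fitted covariance would be $\Sigma=\operatorname{diag}(2,1)+O_p(r)$, with $\Sigma_{12}=O_p(r^3)$. Stationarity in $\beta_1$ gives $1-\hat\beta_1=\{2/3+o_p(1)\}\lambda_1$, so the second-moment matrix $W$ of the residuals has $W_{12}\asymp r^2$. The gradient of $f$ in $\Sigma$ is $\Sigma^{-1}(\Sigma-W)\Sigma^{-1}/2$. Hence $|\partial f/\partial L_{21}|\asymp r^4\gg\lambda_2$, which contradicts local minimality.

- **Example 3: Interpolation near the truth**

Let the stacked design $X$ have independent random signs as entries, with $p=n^3$. With probability tending to one, $XX^T\succeq(p/2)I$. The vector $\beta_0+X^T(XX^T)^{-1}(y-X\beta_0)$ then has $R=0$ and lies within $O_p(1/n)$ of $\beta_0$. Thus $Q_n$ is unbounded below in the Euclidean ball of radius $r$. This is why our proof uses an $\ell_1$-type neighborhood, and it motivates the condition on $\hat v$ in Theorem 2(b).

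## 4 | CONCLUSION

Under the conditions of Section 2.2 and with sufficiently large tuning constants, the joint rate reduces to a LASSO-type calculation. The reduction rests on two elementary facts: $|D_{kl}|\le\sqrt{D_{kk}D_{ll}}$ lets the group penalty absorb the noise, and $V_i\succeq I$ bounds the derivatives of the likelihood. The same calculation serves both blocks, for convex and nonconvex penalties alike.

Two questions are left open: (1) whether stronger design conditions allow the balance requirement for LASSO to be removed; and (2) whether the condition on $\hat v$ in Theorem 2(b) is necessary.

## SUPPORTING INFORMATION

Throughout, $n$ is large, $\delta=\theta-\theta_0$, $e_i=y_i-X_i\beta_0$, and $\rho=\max(\rho_1,\rho_2)$. Conditions (B3) and (B4) give $B_n^6r\to0$ and $\rho\to0$.

We use Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1). For independent centered variables $U_i$ with subexponential norms at most $c_i$, and an absolute constant $c>0$, it states that
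$$P\Big(\Big|\sum_iU_i\Big|>t\Big)\le2\exp\Big\{-c\min\Big(\frac{t^2}{\sum_ic_i^2},\frac t{\max_ic_i}\Big)\Big\}.$$

### S1 | Linearization of the score

**Lemma 1.** *Assume (A1), (A2), (B3), and (B4). There is a constant $C_0$ with the following property. If $\lambda_b\ge C_0r_b$ for $b=1,2$ and $M'$ is fixed, then with probability tending to one, simultaneously for all $\theta\in\Omega$ with $\|\delta\|_1\le M'\rho$, the vector $\xi=\nabla f(\theta)-\mathcal I\delta$ satisfies*
$$|\xi_a|\le\rho_b\quad(a\in S),\qquad|\xi_a|\le\lambda_b/(4\Lambda)\quad(a\notin S),$$
*where $b$ is the block containing coordinate $a$.*

*Proof.* Let $\omega_{ia}$ equal $\|x_{ij}\|$, $2\|z_{ik}\|\|z_{il}\|$, or $1$, according as coordinate $a$ is $\beta_j$, $D_{kl}$, or $v$. By (A1), $\omega_{ia}\le2B_n^2$ and $\sum_i\omega_{ia}^2=O(n)$, uniformly in $a$.

Both $y_i-X_i\beta$ and $V_i$ are affine in $\theta$, and their derivatives in coordinate $a$ have norm at most $\omega_{ia}$. Recall that $\partial V^{-1}=-V^{-1}(\partial V)V^{-1}$ and $\partial\log|V|=\operatorname{tr}(V^{-1}\partial V)$. A partial derivative of $\ell_i$ of order one, two, or three is therefore a sum of boundedly many products of the following factors:

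- powers of $1/v$, and copies of $V_i^{-1/2}$, which has operator norm at most one on $\Omega$;
- one factor of norm at most $\omega_{ia}$ for each differentiation in a coordinate $a$;
- at most two copies of $V_i^{-1/2}(y_i-X_i\beta)$.

At $\theta_0$, the last vector is $N(0,v_0I_{m_i})$. Thus $\partial_a\ell_i(\theta_0)$, which has mean zero, has subexponential norm $O(\omega_{ia})$. The centered second derivatives have subexponential norm $O(B_n^4)$. Bernstein's inequality and a union bound, with $B_n^2r\to0$, give a constant $C_1$ such that, with probability tending to one,
$$\max_{a\text{ in block }b}|\partial_af(\theta_0)|\le C_1r_b,\qquad\max_{a,a'}|\partial_a\partial_{a'}f(\theta_0)-\mathcal I_{aa'}|\le C_1B_n^4r. \tag{S1}$$
Since $|S|$ is bounded, Chebyshev's inequality also gives $\max_{a\in S}|\partial_af(\theta_0)|=O_p(n^{-1/2})$.

On the convex set $\{\theta\in\Omega:\|\delta\|_1\le M'\rho\}$ we have $v\ge v_0/2$. By (A1) and (A2), we also have
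$$n^{-1}\sum_i\|y_i-X_i\beta\|^2\le2n^{-1}\sum_i\|e_i\|^2+O(\rho^2)=O_p(1).$$
All third derivatives of $f$ are therefore uniformly $O_p(B_n^6)$ on this set. Taylor's formula and (B4) yield, uniformly,
$$\|\xi-\nabla f(\theta_0)\|_\infty=O_p(B_n^4r\rho+B_n^6\rho^2)=o_p\{\min(\rho_1,\rho_2)\}.$$
The lemma follows from (B3), with $C_0=8\Lambda C_1$. ∎

### S2 | Proof of Theorem 1

**Step 1: The neighborhood.** Let $\delta^{(b)}$ be $\delta$ with the other block set to zero. Put
$$u_b=\|\delta^{(b)}_S\|_1,\qquad w_1=\sum_{j\notin\mathcal J}|\beta_j|,\qquad w_2=\sum_{k\notin\mathcal K}\sqrt{D_{kk}}.$$
Fix $M>(2\Lambda/\kappa)(1+8\Lambda\sup_{n,b}\rho_b/\lambda_b)$, and define the compact set
$$T=\{\theta\in\Omega:\ u_b+w_b\le M\rho_b\text{ for }b=1,2\}.$$
On $T$ we have $\sum_{k\le q}\sqrt{D_{kk}}\le\Lambda$, and $\sqrt{D_{kk}}\ge1/(2\Lambda)$ for $k\in\mathcal K$. Every $D_{kl}$ outside $S$ has an index outside $\mathcal K$, and $|D_{kl}|\le\sqrt{D_{kk}D_{ll}}$. Consequently,
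$$\|\delta^{(b)}_{S^c}\|_1\le\Lambda w_b, \tag{S2}$$
the case $b=1$ being immediate. Hence Lemma 1, with $M'=2\Lambda M$, applies throughout $T$. We work on its event.

**Step 2: The minimizer over $T$ is interior.** Let $\hat\theta$ minimize $\Phi$ over $T$, and evaluate $\delta,u_b,w_b$ at $\hat\theta$. For $0<h<1$, the point $\hat\theta-h\delta^{(b)}$ also belongs to $T$.

This move multiplies each spurious magnitude in block $b$ by $1-h$ or $\sqrt{1-h}$. By (B1), their total penalty falls by at least $h\lambda_bw_b/2$. By (B2) and the lower bound on $\sqrt{D_{kk}}$ in Step 1, the penalty on the true effects rises by at most $h\Lambda\rho_bu_b$. Since $\Phi$ cannot decrease, dividing by $h$ and letting $h\downarrow0$ gives
$$\delta^{(b)T}\nabla f(\hat\theta)+\tfrac12\lambda_bw_b\le\Lambda\rho_bu_b.$$
Lemma 1, (S2), and the block diagonal form of $\mathcal I$ give
$$\delta^{(b)T}\nabla f(\hat\theta)\ge\delta^{(b)T}\mathcal I\delta^{(b)}-\rho_bu_b-\tfrac14\lambda_bw_b.$$
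Combining the two inequalities,
$$\delta^{(b)T}\mathcal I\delta^{(b)}+\tfrac14\lambda_bw_b\le2\Lambda\rho_bu_b. \tag{S3}$$

Both terms on the left are nonnegative. Thus $w_b\le8\Lambda(\rho_b/\lambda_b)u_b$, and (S2) shows that (A3) applies to $\delta^{(b)}$. Now (S3) gives $\kappa u_b^2\le2\Lambda\rho_bu_b$, so $u_b\le2\Lambda\rho_b/\kappa$. By the choice of $M$, we obtain $u_b+w_b<M\rho_b$ for both blocks. Since $u_b$ and $w_b$ are continuous, $\hat\theta$ is a local minimizer of $\Phi$ on $\Omega$.

**Step 3: Return to the Cholesky factor.** Stationarity in $v$ gives $\hat v=R/N>0$. Let $\hat L$ be any triangular factor of $\hat D$ with nonnegative diagonal. The continuous map $(\beta,L)\mapsto(\beta,R/N,LL^T)$ sends $(\hat\beta,\hat L)$ to $\hat\theta$, and its composition with $\Phi$ is $Q_n$ plus a constant. Hence $(\hat\beta,\hat L)$ is a local minimizer of $Q_n$, and $\|\hat\beta-\beta_0\|\le M\rho_1$.

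Let $A_0$ and $\hat A$ be the Cholesky factors of $D_{0,\mathcal K\mathcal K}$ and $\hat D_{\mathcal K\mathcal K}$. The Cholesky map is smooth on positive definite matrices, so (A2) gives $H=A_0\hat A^{-1}=I+O(\rho_2)$. Multiply the submatrix of rows $\mathcal K$ of $\hat L$ on the left by $H$, and set the other rows to zero. The result is a triangular factor of $D_0$, because $H$ is lower triangular with positive diagonal and $H\hat D_{\mathcal K\mathcal K}H^T=D_{0,\mathcal K\mathcal K}$. Its distance from $\hat L$ is at most $\Lambda\|H-I\|+w_2=O(\rho_2)$. The joint rate follows from $\rho_b=O(r)$. ∎

### S3 | Proof of Theorem 2

**Part (a).** The matrix $\mathcal I$ is block diagonal with bounded entries. For $a\notin S$ in block $b$, Lemma 1 therefore gives
$$|\partial_af(\hat\theta)|\le\lambda_b/(4\Lambda)+O(\rho_b)\le\lambda_b/(3\Lambda).$$
For $k\notin\mathcal K$, multiply row $k$ and column $k$ of $\hat D$ by $1-h$. The new point is in $T$, and the penalty falls by at least $h\lambda_2\hat D_{kk}^{1/2}$. The increase in $f$ is at most
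$$\frac{\lambda_2}{3\Lambda}\,2h\sum_l|\hat D_{kl}|+o(h)\le\tfrac23h\lambda_2\hat D_{kk}^{1/2}+o(h).$$
Minimality forces $\hat D_{kk}=0$, that is, $\hat L_{(k)}=0$. Multiplying $\hat\beta_j$ by $1-h$ shows in the same way that $\hat\beta_j=0$ for $j\notin\mathcal J$.

**Part (b).** Outside an event of arbitrarily small probability, (S1) holds and each of
$$\|\hat\Theta-\Theta_0\|/r,\qquad1/\hat v,\qquad n^{-1}\sum_i\|e_i\|^4,\qquad\sqrt n\,\Big|N^{-1}\sum_ie_i^TV_{0i}^{-1}e_i-v_0\Big|$$
is bounded by a constant. We argue under these bounds and let $\lesssim$ hide constants depending on them. Evaluate $V_i$, $w_1$, and $w_2$ at $\hat\Theta$, and put $\lambda=\min(\lambda_1,\lambda_2)$ and $w=w_1+w_2$. Define
$$\hat e_i=y_i-X_i\hat\beta,\quad F_i=Z_i\hat L,\quad t_i=\|\hat e_i-e_i\|+\|F_i-Z_iL_0\|,\quad\eta^2=n^{-1}\sum_it_i^2.$$
Let $\zeta_i=(\hat vV_i)^{-1/2}\hat e_i$, so that $\sum_i\|\zeta_i\|^2=N$. The gradients of $\ell_i$ with respect to $X_i\beta$ and $F_i$ are
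$$g_i=-V_i^{-1}\hat e_i/\hat v,\qquad G_i=(I-V_i^{-1}\hat e_i\hat e_i^T/\hat v)V_i^{-1}F_i=V_i^{-1/2}(I-\zeta_i\zeta_i^T)V_i^{-1/2}F_i.$$
The likelihood part of $Q_n$ has the same gradient as $f$ at $v=\hat v$. Shrinking one spurious effect and using (B1) therefore gives, for $j\notin\mathcal J$ and $k\notin\mathcal K$,
$$\lambda|\hat\beta_j|\le-\frac1n\sum_ig_i^Tx_{ij}\hat\beta_j,\qquad\lambda\|\hat L_{(k)}\|\le-\frac1n\sum_i\langle G_i,z_{ik}\hat L_{(k)}\rangle. \tag{S4}$$

*We first show that $\eta\lesssim r$.* Let $\mu_i'=\sum_{j\notin\mathcal J}x_{ij}\hat\beta_j$ and $F_i'=\sum_{k\notin\mathcal K}z_{ik}\hat L_{(k)}$. Both have norm $\lesssim t_i+r$. Since $V_i^{-1/2}F_i$ and $F_i-F_i'$ are bounded, $\|V_i^{-1/2}F_i'\|\lesssim\min(1,t_i+r)$. Using $\|\zeta_i\|\lesssim\max(\|e_i\|,t_i)$, we obtain
$$\begin{aligned}|g_i^T\mu_i'|+|\langle G_i,F_i'\rangle|&\lesssim\|\zeta_i\|(t_i+r)+(1+\|\zeta_i\|^2)\min(1,t_i+r)\\&\lesssim(1+\|e_i\|^2+\|\zeta_i\|)(t_i+r).\end{aligned}$$
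Summing (S4) over $j$ and $k$ and applying the Cauchy–Schwarz inequality gives $\lambda w\lesssim\eta+r$.

Next apply (A4) to $\hat\beta-\beta_0$ and to each column of $\Delta=\hat L-L_0$. By Minkowski's inequality, $\{\sum_l(\sum_k|\Delta_{kl}|)^2\}^{1/2}\le\sum_k\|\Delta_{(k)}\|\lesssim w+r$. Hence
$$\eta\lesssim r+rw\lesssim r+(r/\lambda)(\eta+r).$$
Since $r=o(\lambda)$, this gives $\eta\lesssim r$.

*We now bound the right sides of (S4).* For $V=I+FF^T$, the maps $F\mapsto V^{-1}$ and $F\mapsto V^{-1}F$ are bounded and Lipschitz, uniformly in $q$. This follows by differentiation, because $V^{-1}$, $V^{-1}F$, and $F^TV^{-1}F$ have operator norm at most one. Consequently, $|\hat v-v_0|\lesssim\eta+\eta^2+n^{-1/2}\lesssim r$. If $g_{0i},G_{0i}$ denote the gradients at the truth, it follows that
$$\frac1n\sum_i\big(\|g_i-g_{0i}\|+\|G_i-G_{0i}\|\big)\lesssim\frac1n\sum_i\big\{(1+\|e_i\|^2)(t_i+r)+t_i^2\big\}\lesssim r.$$
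At the truth, for $k\notin\mathcal K$,
$$\frac1n\sum_ix_{ij}^Tg_{0i}=\frac{\partial f}{\partial\beta_j}(\theta_0),\qquad\frac1n\sum_iz_{ik}^TG_{0i}=\sum_{l\in\mathcal K}\frac{\partial f}{\partial D_{kl}}(\theta_0)\,L_{0(l)}.$$
Both have norm $\lesssim r$ by (S1). Thus (S4) gives $\lambda|\hat\beta_j|\lesssim r|\hat\beta_j|$ and $\lambda\|\hat L_{(k)}\|\lesssim r\|\hat L_{(k)}\|$, uniformly over $j\notin\mathcal J$ and $k\notin\mathcal K$. Since $r=o(\lambda)$, all these effects vanish. ∎
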